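# AN ELEMENTARY PROOF OF ESSENTIAL BOUNDEDNESS AND DUALITY IN PIECEWISE LINEAR-QUADRATIC OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Rockafellar concerns dual pairs of piecewise linear-quadratic control problems whose data are continuous in time and whose penalty functions are finite. It asserts that both problems have solutions, that their optimal values agree, and that all optimal controls are essentially bounded. A short proof of all three assertions is given. The two controls are treated as a single unknown, so that the terms coupling them cancel. One estimate then bounds the optimal controls and, together with the contraction principle, proves existence and duality as well.

## 1. Introduction

Rockafellar showed in [1, Thm. 3.1] that, under primal and dual finiteness conditions, the control problems introduced in [2] can be posed in $\mathcal L^\infty$ instead of $\mathcal L^1$ without losing any solutions or opening a duality gap. His proof starts from the existence, duality and saddle point theorems of [2]. It inverts the pointwise saddle point condition by means of a conjugate convex-concave function, estimates that function with the help of Michael's selection theorem, and bounds its subdifferential through an equi-Lipschitz theorem.

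The proof given here needs none of those results. We compare the optimal pair at each instant with the admissible pair of least norm. The coupling between the primal and dual controls cancels, leaving a term of quadratic growth bounded by one of linear growth. These few lines, with Proposition 2.2, replace the argument of [1]. The same estimate applies to the fixed points of certain contractions, and this replaces the theory imported from [2]. Beyond basic integration and linear differential equations, we use only Euclidean projections and Banach's contraction principle. No minimax theorem, weak compactness or selection theorem is involved. The proof also gives a common bound for all optimal controls, and it does not need the control sets to be polyhedral.

The individual devices are known. The integration by parts in §2 comes from [2], and (2.9) is the first-order form of the "minimaximum" principle found there. The passage from saddle functions to monotone operators is developed in [3]. The expression for the duality gap is a functional of Brezis–Ekeland type, studied for skew-adjoint operators by Ghoussoub [4]. Solving variational inequalities by contraction and regularization goes back to Lions and Stampacchia [5], and the convergence argument is that of Crandall and Pazy [6]. Combining coercivity with an optimality condition to bound controls is customary in regularity theory; see for instance [7]. Our contribution is to arrange these devices around one estimate that yields the whole theorem.

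## 2. The Two Problems and Their Duality Gap

Adjoin to the time interval an isolated point $e$, which will carry the endpoint data:
$$T=[t_0,t_1]\cup\{e\}.$$
Give $T$ Lebesgue measure on the interval and mass one at $e$. A statement holding a.e. on $T$ thus holds at $e$. Integrals, the norms $\|\cdot\|_p$, and the $\mathcal L^2$ inner product $\langle\cdot,\cdot\rangle$ refer to this measure. Control vectors at $e$ may have dimensions different from those on the interval. We often omit the subscript $t$, and $*$ denotes transpose.

The data are matrices $A_t$ for $t\in[t_0,t_1]$ and, for $t\in T$, matrices $B_t,C_t,D_t$, vectors $b_t,c_t,p_t,q_t$, symmetric positive semidefinite matrices $P_t,Q_t$, and nonempty closed convex sets $U_t,V_t$. *All are assumed continuous in $t$.* For $U_t$ this means that, whenever $t_j\to t$, each point of $U_t$ is the limit of a sequence $u_j\in U_{t_j}$, and all cluster points of sequences $u_j\in U_{t_j}$ belong to $U_t$; similarly for $V_t$. The letter $K$ denotes constants that depend only on the data and may change from line to line.

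A pair $z=(u,v)\in\mathcal L^1$ determines absolutely continuous trajectories $x,y$ by
$$
\begin{aligned}
\dot x&=Ax+Bu+b, & x_{t_0}&=B_eu_e+b_e,\\
-\dot y&=A^*y+C^*v+c, & y_{t_1}&=C_e^*v_e+c_e.
\end{aligned}
\tag{2.1}
$$
Extend them to $T$ by $x_e=x_{t_1}$ and $y_e=y_{t_0}$. They depend affinely on $z$, and variation of constants gives
$$\|x\|_\infty+\|y\|_\infty\le K(1+\|z\|_1).\tag{2.2}$$
Call $u,v\in\mathcal L^1$ *admissible* if $u_t\in U_t$ and $v_t\in V_t$ a.e. With
$$\rho_{V,Q}(r)=\sup_{v\in V}\{r\cdot v-\tfrac12v\cdot Qv\},$$
the problems of [1], posed over admissible controls, are
$$(\mathcal P^1)\qquad\text{minimize }\ F(u)=\int_T\big[p\cdot u+\tfrac12u\cdot Pu-c\cdot x+\rho_{V,Q}(q-Cx-Du)\big],$$
$$(\mathcal Q^1)\qquad\text{maximize }\ G(v)=\int_T\big[q\cdot v-\tfrac12v\cdot Qv-b\cdot y-\rho_{U,P}(B^*y+D^*v-p)\big].$$
Their restrictions to essentially bounded controls are denoted by $(\mathcal P^\infty)$ and $(\mathcal Q^\infty)$.

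**Definition 2.1.** The *finiteness conditions* hold if $\rho_{V_t,Q_t}$ and $\rho_{U_t,P_t}$ are finite everywhere, for every $t\in T$.

These are the hypotheses used in the proof of [1, Thm. 3.1], whose statement calls them "boundedness conditions". In (2.1) we have also corrected two misprints in the dual system of [1], namely $C_t$ for $C_t^*$ and $y_{t_0}$ for $y_{t_1}$.

To handle both controls at once, put
$$Z_t=U_t\times V_t,\qquad S_t=\begin{pmatrix}P_t&0\\0&Q_t\end{pmatrix},$$
so that $\rho_{Z,S}(r,s)=\rho_{U,P}(r)+\rho_{V,Q}(s)$. Let $\Pi_t$ be the Euclidean projection onto $Z_t$, and let $a_t=\Pi_t(0)$ be the point of $Z_t$ of least norm. Part (a) of the next proposition is standard. Part (b) is a uniform version of the recession criterion in [2, Prop. 2.4].

**Proposition 2.2.** (a) *The point $\Pi_t(h)$ is continuous in $(t,h)$. In particular, $a$ is continuous and bounded.*

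(b) *Under the finiteness conditions there is an $\alpha>0$ such that*
$$\alpha|\zeta|^2\le1+\zeta\cdot S_t\zeta\qquad\text{for all }t\in T,\ \zeta\in Z_t.\tag{2.3}$$

**Proof.** (a) Projections are nonexpansive, so we may fix $h$. Let $t_j\to t$ and choose $\zeta_j\in Z_{t_j}$ tending to $\Pi_t(h)$. Since $|\Pi_{t_j}(h)-h|\le|\zeta_j-h|$, the sequence $\Pi_{t_j}(h)$ is bounded. Each of its cluster points lies in $Z_t$ and is no farther from $h$ than $\Pi_t(h)$, hence equals $\Pi_t(h)$.

(b) Otherwise there are $\zeta_j\in Z_{t_j}$ with $|\zeta_j|^2>j(1+\zeta_j\cdot S_{t_j}\zeta_j)$. Then $|\zeta_j|\to\infty$, and along a subsequence $t_j\to t$ and $\zeta_j/|\zeta_j|\to d$. Here $|d|=1$ and $d\cdot S_td=0$, so $S_td=0$. For any $s>0$, the points
$$a_{t_j}+\frac{s}{|\zeta_j|}(\zeta_j-a_{t_j})$$
eventually lie in $Z_{t_j}$ by convexity, so their limit $a_t+sd$ lies in $Z_t$. Therefore $\rho_{Z_t,S_t}(d)\ge s+d\cdot a_t-\frac12a_t\cdot S_ta_t$ for all $s>0$, contrary to finiteness. $\square$

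The objectives are well defined on admissible controls. Indeed, each $\rho$ is lower semicontinuous in $(t,r)$, because any point competing in its supremum can be approximated at nearby times. The $\rho$ terms are therefore measurable. Inserting the components of $a_t$ in the suprema bounds these terms below by integrable functions. Thus $F>-\infty$ and $G<\infty$.

For any $z=(u,v)\in\mathcal L^1$, define
$$Wz=(B^*y+D^*v-p,\ q-Cx-Du),\qquad Mz=Sz-Wz.\tag{2.4}$$
The proof rests on two cancellations. First, $D$ drops out of the pointwise product:
$$z\cdot Wz=u\cdot(B^*y-p)+v\cdot(q-Cx).\tag{2.5}$$
Second, integrating $\frac{d}{dt}(x\cdot y)$ and using the boundary conditions in (2.1) gives
$$\int_Ty\cdot(Bu+b)=\int_Tx\cdot(C^*v+c).$$
Hence the remaining quadratic terms drop out on integration:
$$\int_Tz\cdot Wz=\int_T[q\cdot v-p\cdot u+c\cdot x-b\cdot y].\tag{2.6}$$

By (2.2), $M$ is a continuous affine map of $\mathcal L^2$ into itself. The linear part of $W$ is obtained by setting $b,c,p,q$ equal to zero, in which case the right side of (2.6) vanishes. Consequently
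$$\langle Mz-Mz',z-z'\rangle=\langle S(z-z'),z-z'\rangle\ge0\qquad(z,z'\in\mathcal L^2).\tag{2.7}$$

**Proposition 2.3.** *Every admissible pair $z=(u,v)$ satisfies*
$$F(u)\ge G(v).\tag{2.8}$$
*Equality holds if and only if, for almost every $t\in T$,*
$$(Mz)_t\cdot(\zeta-z_t)\ge0\qquad\text{for all }\zeta\in Z_t.\tag{2.9}$$

**Proof.** Subtract the objectives and use (2.6) to get
$$F(u)-G(v)=\int_T\Big[\rho_{Z,S}(Wz)-\big(z\cdot Wz-\tfrac12z\cdot Sz\big)\Big].$$
The integrand is nonnegative by the definition of $\rho$. It vanishes exactly where $z_t$ maximizes the concave function $\zeta\mapsto\zeta\cdot(Wz)_t-\frac12\zeta\cdot S_t\zeta$ over the convex set $Z_t$. The gradient of this function at $z_t$ is $-(Mz)_t$, so the condition for a maximum is (2.9). $\square$

## 3. Boundedness and Existence of Optimal Controls

**Theorem 3.1.** *Let the data be as in §2, and suppose that the finiteness conditions hold. Then*
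$$-\infty<\min(\mathcal P^\infty)=\min(\mathcal P^1)=\max(\mathcal Q^1)=\max(\mathcal Q^\infty)<\infty,$$
*all four extrema being attained. Every optimal control for $(\mathcal P^1)$ or $(\mathcal Q^1)$ is essentially bounded, by a constant depending only on the data. It is therefore optimal for $(\mathcal P^\infty)$ or $(\mathcal Q^\infty)$, respectively, and its trajectory is Lipschitzian.*

**Proof.** *Step 1: the estimate.* We claim that, for every admissible $z\in\mathcal L^1$,
$$z\cdot Mz\le a\cdot Mz\ \text{ a.e.}\quad\Longrightarrow\quad\|z\|_\infty\le K.\tag{3.1}$$
Put $m=1+\|z\|_1$. By (2.2) and (2.4), $|Mz|\le K(m+|z|)$. Hence (2.3) and the hypothesis of (3.1) give, almost everywhere,
$$\alpha|z|^2\le1+z\cdot Sz\le1+a\cdot Mz+z\cdot Wz\le K(m+|z|)+z\cdot Wz.\tag{3.2}$$
By (2.5) and (2.2), the last term is at most $Km|z|$. Thus $|z|^2\le Km(1+|z|)$, and since $m\ge1$ it follows that $\|z\|_\infty\le Km$. This already shows that $z$ is essentially bounded.

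To bound $m$, integrate (3.2). By (2.6) and (2.2), the integral of the last term is at most $Km$. Therefore
$$(m-1)^2=\|z\|_1^2\le K\|z\|_2^2\le Km.$$
So $m\le K$, and (3.1) is proved.

*Step 2: a solution of (2.9).* By Proposition 2.2(a) and the bound $|\Pi_t(h)|\le|a_t|+|h|$, pointwise projection defines a nonexpansive map $\Pi$ of $\mathcal L^2$ into itself. Let $L$ be a Lipschitz constant for $M$ on $\mathcal L^2$, and fix $\varepsilon>0$. For $\lambda>0$ set
$$\Phi(z)=\Pi\big(z-\lambda(Mz+\varepsilon z)\big).$$
Expanding the square and using (2.7), we find
$$\|\Phi(z)-\Phi(z')\|_2^2\le\big(1-2\lambda\varepsilon+\lambda^2(L+\varepsilon)^2\big)\|z-z'\|_2^2.$$
For small $\lambda$ the map $\Phi$ is thus a contraction. Its fixed point $z^\varepsilon$ is admissible, and the inequality characterizing a projection says that, for almost every $t$,
$$(Mz^\varepsilon+\varepsilon z^\varepsilon)_t\cdot(\zeta-z^\varepsilon_t)\ge0\qquad\text{for all }\zeta\in Z_t.\tag{3.3}$$
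Take $\zeta=a_t$. Since $|a_t|\le|z^\varepsilon_t|$, we have $z^\varepsilon_t\cdot(a_t-z^\varepsilon_t)\le0$, so $z^\varepsilon$ satisfies the hypothesis of (3.1). Hence $\|z^\varepsilon\|_\infty\le K$ for all $\varepsilon$.

Now let $0<\delta<\varepsilon$. Take $\zeta=z^\delta_t$ in (3.3), add the same inequality with $\delta$ and $\varepsilon$ exchanged, and integrate. By (2.7),
$$0\ge2\langle\varepsilon z^\varepsilon-\delta z^\delta,z^\varepsilon-z^\delta\rangle=(\varepsilon+\delta)\|z^\varepsilon-z^\delta\|_2^2-(\varepsilon-\delta)\big(\|z^\delta\|_2^2-\|z^\varepsilon\|_2^2\big),$$
and therefore
$$\|z^\varepsilon-z^\delta\|_2^2\le\|z^\delta\|_2^2-\|z^\varepsilon\|_2^2.$$
As $\varepsilon\downarrow0$, the numbers $\|z^\varepsilon\|_2^2$ are thus nondecreasing and bounded, so they converge. The same inequality then shows that $z^\varepsilon$ is Cauchy in $\mathcal L^2$. Let $\bar z=(\bar u,\bar v)$ be its limit. Along a suitable sequence $\varepsilon\downarrow0$, both $z^\varepsilon\to\bar z$ and $Mz^\varepsilon\to M\bar z$ almost everywhere. Hence $\bar z$ is admissible, and passing to the limit in (3.3) shows that it satisfies (2.9).

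*Step 3: conclusion.* Proposition 2.3 gives $F(\bar u)=G(\bar v)$. This value is finite, because $F>-\infty$ and $G<\infty$. By (2.8), $\bar u$ solves $(\mathcal P^1)$ and $\bar v$ solves $(\mathcal Q^1)$.

Let $u$ and $v$ be any solutions of these two problems. Then $F(u)=G(v)$, so $z=(u,v)$ satisfies (2.9). Taking $\zeta=a_t$ and applying (3.1), we obtain $\|z\|_\infty\le K$. Thus $u$ and $v$ also solve $(\mathcal P^\infty)$ and $(\mathcal Q^\infty)$, with the same values. Finally, (2.1) and (2.2) show that $\dot x$ and $\dot y$ are essentially bounded, so the trajectories are Lipschitzian. $\square$
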